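# A Short Proof of a Corrected Limit Theorem for Variance Function Partially Linear Single-Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Lian, Liang and Carroll (2015) estimate a partially linear single-index variance function from absolute residuals. We give a short proof of a corrected form of their main theorem. Correction is necessary: the printed expansions omit the smoothing bias, and the printed covariance can be wrong for asymmetric errors. One stability property of profile least squares, obtained by summation by parts, handles all four stages of their procedure. We retain the full bandwidth range and require only two error moments. We work with local minimizers and under stronger regularity conditions than those printed, chiefly a smooth compactly supported kernel, three derivatives of the known link, Lipschitz conditional means, and a bound on the error distribution near zero.

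**Keywords:** Absolute residuals; Kernel regression; Profile least squares; Single-index model; Variance function estimation.

## 1 Introduction

This paper concerns the heteroscedastic model
$$Y=\mu(X)+g\{v(X)\}\epsilon,\qquad \mu(X)=m_\mu(X^\top\alpha)+X^\top\beta,\qquad v(X)=m_v(X^\top\theta)+X^\top\zeta. \tag{1}$$
The function $g$ is known, and $m_\mu,m_v$ are not. The error is independent of $X\in\mathbb R^p$, with $E\epsilon=0$, $E|\epsilon|=1$ and $\sigma^2=E\epsilon^2<\infty$. The vectors $\alpha$ and $\theta$ have unit length and positive first component, and are orthogonal to $\beta$ and $\zeta$, respectively.

Lian, Liang and Carroll (2015), henceforth LLC, fit the mean, fit the variance to the absolute residuals, refit the mean with weights, and refit the variance. Their main result describes both variance fits for bandwidths with $nh^4\to\infty$ and $nh^6\to0$. It is Theorem 3.2 of their author manuscript, whose numbering we follow. Its proof uses an identity of Knight (1998), variance calculations for double sums, and a ten-term decomposition. The mean fits are handled through Carroll *et al.* (1997), Ichimura (1993) and Newey (1994).

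We know of no other proof of that theorem, but there is closely related work. Liang *et al.* (2010) analyzed profile least squares for the mean. Van Keilegom and Wang (2010) developed a general theory for location-dispersion models. Zhu *et al.* (2013) studied single-index variance functions, and Fang *et al.* (2015) treated an additive analogue of (1) with splines. Chen *et al.* (2003) and Mammen *et al.* (2012) gave general results on estimators that take a nonparametric estimate as input.

Our proof analyzes only one fit. We show that if its responses and weights carry errors obeying two size bounds, then the fit has a linear expansion, and its own error obeys the same two bounds. The input errors may depend on the sample in any way, so the result applies four times in succession. No moments of double sums and no general semiparametric limit theorem are needed.

Three ingredients are borrowed. Controlling a kernel average by summation by parts goes back to Nadaraya (1965). The least favourable direction of a profile fit is from Severini and Wong (1992). The sensitivity of absolute-residual methods to the mean fit under asymmetry is known in parametric models (Davidian and Carroll, 1987).

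We do not prove LLC's statement verbatim, because it is false (Section 4). We prove a corrected version of each of its four conclusions, for local minimizers and under the stronger regularity conditions of Section A.1. Section 5 compares these conditions with theirs.

Section 2 defines the estimators and Section 3 states the results. Assumptions and proofs are in the Appendix.

## 2 Estimation Methods

### 2.1 One Fit, Used Four Times

The data are $n$ independent copies of $(X,Y)$, and $\mathbb P_n$ denotes the sample average. The symbol $P$ denotes expectation over a new observation, with estimated quantities held fixed.

Parametrize a pair $(a,b)$ with $|a|=1$, $a_1>0$ and $a^\top b=0$ by deleting both first components (Yu and Ruppert, 2002). Call the resulting vector $\gamma$ in general, $\omega$ for the mean and $\vartheta$ for the variance. Put $T_\gamma=X^\top a$ and $K_h(\cdot)=K(\cdot/h)/h$.

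A *fit* takes a link $G$, responses $\hat Z$ and weights $\hat w$. For each $(t,\gamma)$, let $(\hat m,\hat m_1)$ minimize
$$\mathbb P_n\,\hat wK_h(T_\gamma-t)\big[\hat Z-G\{c_0+c_1(T_\gamma-t)+X^\top b\}\big]^2 \tag{2}$$
over $(c_0,c_1)$. With $\hat\eta_\gamma=\hat m(T_\gamma,\gamma)+X^\top b$, let $\hat\gamma$ minimize
$$\mathbb P_n\,\hat w\{\hat Z-G(\hat\eta_\gamma)\}^2. \tag{3}$$
Write $\hat m(t)=\hat m(t,\hat\gamma)$ and $\hat\eta=\hat\eta_{\hat\gamma}$.

Let $\varepsilon=Y-\mu$, $R=|\varepsilon|$ and $\delta=R-g(v)$. The table lists LLC's four fits, together with the ideal inputs $(Z,w)$ that each approximates.

| Fit | $G$ | $\hat Z$ | $\hat w$ | $Z$ | $w$ | Output $\hat\eta$ |
|---|---|---|---|---|---|---|
| 1 | identity | $Y$ | $1$ | $Y$ | $1$ | $\hat\mu$ |
| 2 | $g$ | $\lvert Y-\hat\mu\rvert$ | $1$ | $R$ | $1$ | $\hat v$ |
| 3 | identity | $Y$ | $g(\hat v)^{-2}$ | $Y$ | $g(v)^{-2}$ | $\hat\mu_{\rm wls}$ |
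| 4 | $g$ | $\lvert Y-\hat\mu_{\rm wls}\rvert$ | $1$ | $R$ | $1$ | $\hat v_{\rm wls}$ |

In each row $Z=G(\eta)+e$, where $\eta=m(T)+X^\top b_0$, $T=T_{\gamma_0}$, and $e$ is $\varepsilon$ or $\delta$. In particular, $E(e\mid X)=0$.

LLC impose no global identifiability condition, so we minimize locally. The vector $(c_0,hc_1)$ ranges over a closed ball about $(m(t),hm'(t))$, and $\gamma$ over a closed ball $\Gamma$ about $\gamma_0$. The radii are sufficiently small, the second relative to the first, but do not depend on $n$. Unrestricted minimizers are covered whenever they lie in these balls with probability tending to one.

### 2.2 Preliminaries

For any fit, let $f$ be the density of $T$, put $\eta_\gamma=m(T_\gamma)+X^\top b$, and define
$$V=wG'(\eta)^2,\qquad \Lambda=\partial_\gamma\eta_\gamma\big|_{\gamma_0},\qquad \psi(t)=\frac{E(V\Lambda\mid T=t)}{E(V\mid T=t)},$$
$$A=\Lambda-\psi(T),\qquad Q=E(VAA^\top),\qquad \rho(t)=f(t)E(V\mid T=t).$$
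Our $\Lambda$ includes the Jacobian of the parametrization, so $A$ corresponds to LLC's $\mathbf J^\top\tilde\Lambda$.

With $z=(1,(T-t)/h)^\top$ and $M(t)=E\{VK_h(T-t)zz^\top\}$, the local linear weight and bias are
$$W_t(T)=(1,0)M(t)^{-1}zK_h(T-t),\qquad B(t)=E\big[W_t(T)V\{m(T)-m(t)-m'(t)(T-t)\}\big].$$
Let $\kappa_2=\int u^2K(u)\,du$. Under our assumptions $B=O(h^2)$ uniformly, and at interior points
$$M(t)=\rho(t)\operatorname{diag}(1,\kappa_2)+O(h),\qquad B(t)=\tfrac12\kappa_2h^2m''(t)+o(h^2). \tag{4}$$

Subscripts $\mu$ and $v$ identify the mean and variance versions of these quantities. When both occur, we write $U=X^\top\alpha$ and $T=X^\top\theta$.

## 3 Asymptotic Results

### 3.1 Mean Function Estimation

**Theorem 3.1.** *Assume A1–A5, $nh^4\to\infty$ and $nh^6\to0$. For the local minimizers of fit 1, with $w=1$, and of fit 3, with $w=g(v)^{-2}$,*
$$Q_\mu(\hat\omega-\omega)=\mathbb P_nwA_\mu\varepsilon+o_p(n^{-1/2}).$$
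*At each interior point $u$ of the support of $U$,*
$$\hat m_\mu(u)-m_\mu(u)=\frac{\mathbb P_nK_h(U-u)w\varepsilon}{\rho_\mu(u)}-\psi_\mu(u)^\top(\hat\omega-\omega)+B_\mu(u)+o_p(n^{-1/2}).$$
*Thus $n^{1/2}(\hat\omega-\omega)$ has a centred normal limit with covariance $Q_\mu^{-1}E(w^2\varepsilon^2A_\mu A_\mu^\top)Q_\mu^{-1}$. For fit 3 this equals $\sigma^2Q_\mu^{-1}$, and the estimator is semiparametrically efficient if $\epsilon$ is normal.*

### 3.2 Variance Function Estimation

In this subsection $w$, $\hat\omega$, $W_u$ and all quantities with subscript $\mu$ refer to the preceding mean fit. Define $\tau=E\operatorname{sign}(\epsilon)$, $D=g'(v)A_v$, and
$$\Pi=w\left\{\frac{E(D\mid U)}{E(w\mid U)}+E(DA_\mu^\top)Q_\mu^{-1}A_\mu\right\},\qquad \ell_n(u)=\mathbb P_nW_u(U)w\varepsilon+B_\mu(u).$$

**Theorem 3.2.** *Assume A1–A5, $nh^4\to\infty$ and $nh^6\to0$. For the local minimizers of both fit 2 and fit 4,*
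$$Q_v(\hat\vartheta-\vartheta)=\mathbb P_n(D\delta-\tau\Pi\varepsilon)-\tau E\{DB_\mu(U)\}+o_p(n^{-1/2}). \tag{5}$$
*Consequently,*
$$n^{1/2}\big[Q_v(\hat\vartheta-\vartheta)+\tau E\{DB_\mu(U)\}\big]\to\mathrm{Normal}(0,\Sigma),\qquad \Sigma=\operatorname{cov}(D\delta-\tau\Pi\varepsilon). \tag{6}$$
*At each interior point $t$ of the support of $T$,*
$$\begin{aligned}\hat m_v(t)-m_v(t)={}&\frac{\mathbb P_nK_h(T-t)g'(v)\delta}{\rho_v(t)}-\psi_v(t)^\top(\hat\vartheta-\vartheta)-\tau\frac{E\{g'(v)A_\mu^\top\mid T=t\}}{E\{g'(v)^2\mid T=t\}}(\hat\omega-\omega)\\&+B_v(t)-\tau\frac{P\{K_h(T-t)g'(v)\ell_n(U)\}}{\rho_v(t)}+o_p(n^{-1/2}).\end{aligned} \tag{7}$$

**Remark 1.** If $\tau=0$, as for symmetric errors, (6) is exactly LLC's (15)–(16). Otherwise the covariance can differ from theirs. Moreover, the centring in (6) is then of order $h^2\gg n^{-1/2}$ unless $E\{Dm_\mu''(U)\}=0$.

**Remark 2.** The first line of (7) is LLC's (13)–(14), and the second contains two omitted terms. One is the ordinary smoothing bias. The stochastic part of the other is lost in their calculation of $\operatorname{var}(A_n)$. That calculation omits the summands whose two error indices agree while the two sign indices differ, and these carry the factor $\tau^2$.

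## 4 An Example

Let $X$ be uniform on the unit sphere in $\mathbb R^3$. Take
$$g(v)=v,\qquad \alpha=\theta=(1,0,0)^\top,\qquad \beta=\zeta=0,\qquad m_\mu(t)=m_v(t)=2+t^2.$$
Let $\epsilon=(\mathrm e/2)(\mathcal E-1)$ with $\mathcal E$ standard exponential, and let $K$ satisfy A3.

Every index is uniform on $[-1,1]$. The conditional means in A4 are averages of smooth functions over circles, and so are Lipschitz. The components of
$$\Lambda=(2X_1X_2,\ 2X_1X_3,\ X_2,\ X_3)^\top$$
are linearly independent. Hence both our assumptions and LLC's hold.

Here $E(\Lambda\mid U)=0$. For fit 2 this gives $\Pi=D=\Lambda$, and the centring in (6) vanishes. We have $\tau=2/\mathrm e-1$, $E\epsilon^2=\mathrm e^2/4$ and $E(\epsilon|\epsilon|)=\mathrm e-\mathrm e^2/4$. With $\Omega=E(v^2\Lambda\Lambda^\top)$, it follows that
$$\Sigma=E(|\epsilon|-1-\tau\epsilon)^2\,\Omega=(2\mathrm e-4)\,\Omega\approx1.44\,\Omega.$$
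In LLC's formula (11) both correction terms vanish, the first because $E(\Lambda\mid U)=0$ and the second because the two Jacobians coincide. That formula therefore gives $(\mathrm e^2/4-1)\Omega\approx0.85\,\Omega$.

With the same design and normal errors, $\tau=0$ but $B_v(t)\sim\kappa_2h^2$. So their (13)–(14) fail even under symmetry.

## 5 Discussion

The model, the criteria (2)–(3), the moment condition and the bandwidth range are those of LLC's Theorem 3.2. The normalization $E|\epsilon|=1$ is the one used in their Sections 2.4 and 2.8. Their manuscript states the mean theorem for $nh^4\to0$. We prove it in the range that the variance theorem requires.

Our result falls short of the printed generality in its regularity conditions.

* **Kernel.** LLC ask only for a bounded symmetric density with three moments. We add the smoothness and support requirements of Liang *et al.* (2010, condition (iv)). These admit the triweight kernel, but not the Epanechnikov or Gaussian kernels.
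* **Link.** We require three derivatives of $g$ rather than two. Both links named by LLC, the identity and the exponential, qualify.
* **Design and errors.** We impose the density bounds and Lipschitz conditional means throughout a neighbourhood of the true index. We also state the nondegeneracy conditions explicitly and assume A5. LLC's proof uses unlisted conditions of this kind, including rates for estimated conditional means and an error density.

Some added condition on the kernel is unavoidable. Take a smooth kernel with $K(0)>0$, and redefine it as zero on a symmetric dense $G_\delta$ null set that omits the origin. It still satisfies LLC's condition. By Baire's theorem, for a dense set of $\gamma$, all the numbers $(X_i-X_l)^\top a/h$ with $i\ne l$ lie in that null set. At those $\gamma$ the unrestricted mean fit interpolates the data, so its criterion has a dense set of minimizers. We do not claim that our conditions are the weakest possible.

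## Appendix

### A.1 Assumptions

Conditions on a fit are imposed on all four fits, uniformly for $\gamma$ near $\gamma_0$.

* **A1.** $X$ has compact support. The support $I_\gamma$ of $T_\gamma$ is an interval, on which $T_\gamma$ has a density bounded above and away from zero. The density $f$ is Lipschitz on $I_{\gamma_0}$.
* **A2.** $m_\mu,m_v\in C^2(\mathbb R)$ and $g\in C^3(\mathbb R)$, and $g(v)>0$ on the support of $X$.
* **A3.** $K$ is a symmetric density that vanishes outside $[-1,1]$ and has a Lipschitz second derivative.
* **A4.** $E(V\mid T_\gamma=t)$ and $E(V\Lambda\mid T_\gamma=t)$ are Lipschitz in $(t,\gamma)$, and the first is bounded away from zero. The matrix $Q$ is positive definite. The function $E\{g'(v)A_\mu\mid X^\top\theta=t\}$ is continuous.
* **A5.** $\Pr(|\epsilon|\le x)\le Cx$ for all $x>0$.

### A.2 Basic Bounds

Put $s=(n^{1/2}h)^{-1}$. The bandwidth conditions give
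$$h^2=o(s),\qquad s=o(h),\qquad hs=n^{-1/2},\qquad s^2=o(n^{-1/2}).$$
Write $\Delta=\gamma-\gamma_0$, $\bar\epsilon=1+|\epsilon|$ and $\tilde X=(1,X^\top)^\top$. A bound $O(\cdot)$ has a nonrandom constant and holds with probability tending to one. Bounds are uniform in $t$, $\gamma$ and the index $j$ below.

A *slab* is a set $\{x:x^\top a\in J\}$ with $J$ an interval. For a square-integrable function $\nu$ of one observation, let $\mathcal S(\nu)$ be the supremum of $|(\mathbb P_n-P)\nu1(X\in H)|$ over slabs $H$. We use three standard facts.

* **F1.** $E\mathcal S(\nu)^2\le CE|\nu|^2/n$, where $C$ depends only on the dimensions.
* **F2.** For fixed $\nu$, the supremum over slabs of probability $O(h)$ is $o_p(n^{-1/2})$.
* **F3.** If $|\varphi_\gamma-\varphi_{\gamma'}|\le|\nu||\gamma-\gamma'|$ and $\hat\gamma\to\gamma_0$ in probability, then $(\mathbb P_n-P)(\varphi_{\hat\gamma}-\varphi_{\gamma_0})=o_p(n^{-1/2})$.

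F1 and F2 are the maximal inequality and Donsker theorem for the VC class of slabs (van der Vaart and Wellner, 1996, Theorems 2.6.7, 2.14.1 and 2.5.2). For F3, see van der Vaart (1998, Example 19.7 and Lemma 19.24).

For $F$ Lipschitz on a bounded interval $J$, put $\|F\|=\sup_J|F|+\int_J|F'|$. Writing $F$ as a constant plus the integral of $F'$ gives
$$|(\mathbb P_n-P)\nu F(T_\gamma)1(T_\gamma\in J)|\le\|F\|\sup_{J'\subset J}|(\mathbb P_n-P)\nu1(T_\gamma\in J')|, \tag{A.1}$$
where $J'$ runs over intervals. This inequality is deterministic, so $F$ and $\gamma$ may depend on the data.

By F2, for fixed $\nu$ and uniformly over intervals of length at most $3h$,
$$h^{-1}(\mathbb P_n-P)\nu F(T_\gamma)1(T_\gamma\in J)=\|F\|\,o_p(s),\qquad h^{-1}\mathbb P_n\bar\epsilon1(T_\gamma\in J)=O(1). \tag{A.2}$$
Extend $\psi$ to a Lipschitz function on $\mathbb R$. Since $\psi(T)=\psi(T_\gamma)+O(|\Delta|)$, A4 gives
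$$E(VA\mid T_\gamma)=O(|\Delta|). \tag{A.3}$$

### A.3 Stability of One Fit

Call data-dependent numbers $\xi_1,\dots,\xi_n$ *small* if
$$\max_i|\xi_i|=o_p(s)\qquad\text{and}\qquad\mathbb P_n\bar\epsilon\xi^2=o_p(hn^{-1/2}).$$
Define the score $r(\lambda)=\hat wG'(\lambda)\{\hat Z-G(\lambda)\}$, and put $r_0=r(\eta)$ and $\hat\Delta=\hat\gamma-\gamma_0$.

**Proposition.** *Assume A1–A4 and the bandwidth conditions, and suppose that $\xi=|\hat Z-Z|+|\hat w-w|$ is small.*

*(a) The error $\hat\eta-\eta$ is small. Moreover, $(\mathbb P_n-P)\nu(\hat\eta-\eta)=o_p(n^{-1/2})$ for any nonrandom functions $\nu=\nu_n$ with $E|\nu|^2=O(1/h)$.*

*(b) $Q\hat\Delta=\mathbb P_nAr_0+o_p(n^{-1/2})$.*

*(c) Suppose also that $\hat\Delta=O_p(h^2)$, and put $\ell(t)=\mathbb P_nW_t(T)r_0+B(t)$. Uniformly on the support of $X$,*
$$\hat\eta-\eta=\ell(T)+A^\top\hat\Delta+o_p(n^{-1/2}).$$
*At each interior point $t$,*
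$$\hat m(t)-m(t)=\frac{\mathbb P_nK_h(T-t)r_0}{\rho(t)}+B(t)-\psi(t)^\top\hat\Delta+o_p(n^{-1/2}).$$

To prepare the proof, put $e_1=wG'(\eta)e$ and $e_2=wG''(\eta)e$. Both have mean zero given $X$. For bounded $\lambda$,
$$|r(\lambda)-e_1|+|r'(\lambda)-e_2+V|=O\{\bar\epsilon(|\lambda-\eta|+\xi)\},\qquad r''(\lambda)=O(\bar\epsilon). \tag{A.4}$$

Cover the ranges of the indices by $O(1/h)$ bins $J_j=[jh,(j+1)h)$. Let $J_j^+$ be the union of $J_j$ and its two neighbours. One number collects all the sources of error near a bin:
$$N_j=h^2+|\Delta|+h^{-1}\mathbb P_n\bar\epsilon\xi1(T_\gamma\in J_j^+)+h^{-1}\sup_{J\subset J_j^+}|\mathbb P_ne_1\tilde X1(T_\gamma\in J)|.$$
Let $N=\max_jN_j$.

**Lemma 1.** *On $\Gamma$, $N=|\Delta|+o_p(s)$. For $|\Delta|\le h$, $\sum_jN_j^2=O(|\Delta|^2/h)+o_p(n^{-1/2})$.*

*Proof.* The first claim follows from (A.2). For the second, sum the squares of the four terms of $N_j$ separately. The first two give $O(h^3+|\Delta|^2/h)$. The third gives $O(h^{-1}\mathbb P_n\bar\epsilon\xi^2)$, by Cauchy–Schwarz and (A.2).

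When $|\Delta|\le h$, the event $T_\gamma\in J_j^+$ implies $|T-jh|\le Ch$. The fourth term is therefore at most $h^{-1}\mathcal S\{e_1\tilde X1(|T-jh|\le Ch)\}$. This bound is free of $\gamma$ and has second moment $O\{1/(nh)\}$ by F1. Its squares thus sum to $O_p(s^2)$. ∎

**Lemma 2.** *With probability tending to one, $\hat m(t,\gamma)$ is twice continuously differentiable for $\gamma\in\Gamma$, $t\in I_\gamma$. Regard $F_0=\partial_\gamma\hat m+\psi$ and $F_1=\partial_t\hat m-m'$ as functions of $t$. On $J_j\cap I_\gamma$,*
$$\hat m-m=O(N_j),\qquad \|F_0\|+\|F_1\|=O(N_j/h).$$

*Proof.* For $t\in J_j\cap I_\gamma$, put $u=(T_\gamma-t)/h$, $z=(1,u)^\top$ and $k=h^{-1}K(u)z$. Let $F$ be a fixed Lipschitz function vanishing outside $[-1,1]$. If $\lambda=\eta+O(N_j)$ on the window $|u|\le1$, then (A.1)–(A.4) and $N_j\ge h^2$ give
$$h^{-1}\mathbb P_nF(u)\tilde Xr(\lambda)=O(N_j),\qquad h^{-1}\mathbb P_nF(u)Ar'(\lambda)=O(N_j+s)=O(N_j/h). \tag{A.5}$$

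*The minimizer.* Write the local predictor as $\lambda=c^\top z+X^\top b$, where $c=(c_0,hc_1)^\top$, and put $c^*=(m(t),hm'(t))^\top$. On the window, $\lambda-\eta=O(|c-c^*|+h^2+|\Delta|)$. Half of (2) has gradient $-\mathbb P_nkr(\lambda)$ and, by (A.2) and (A.4), Hessian
$$H=-\mathbb P_nkz^\top r'(\lambda)=P(Vkz^\top)+O(|c-c^*|+|\Delta|)+o_p(1).$$
At least one half of the window lies in $I_\gamma$. By A1 and A4, the eigenvalues of $H$ are therefore bounded away from zero on sufficiently small balls.

The gradient at $c^*$ is $O(N_j)$ by (A.5). Hence the minimizer is unique and $\hat c-c^*=O(N_j)$. For $\Gamma$ small it is interior, so the implicit function theorem gives the asserted smoothness. From now on $\lambda$ is evaluated at $\hat c$, and (A.5) applies to it.

*First derivatives.* Let $\partial$ be differentiation in $t$ or in a coordinate of $\gamma$. Each derivative of $k$ costs a factor $1/h$, and $\partial_\gamma T_\gamma$ is linear in $X$. Differentiating $\mathbb P_nkr(\lambda)=0$ therefore gives
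$$\mathbb P_nkr'(\lambda)\,\partial\lambda=-\mathbb P_n(\partial k)r(\lambda)=O(N_j/h). \tag{A.6}$$
Since $\hat m_1=m'(t)+O(N_j/h)$ and $h+|\Delta|=O(N_j/h)$, we have on the window
$$\partial_t\lambda=(\partial_t\hat m-\hat m_1,\ h\partial_t\hat m_1)z,\qquad \partial_\gamma\lambda=(F_0(t),\ h\partial_\gamma\hat m_1)z+A+O(N_j/h).$$
Substitute these into (A.6), bound the term in $A$ by (A.5), and invert $H$. Both sets of coefficients of $z$ are $O(N_j/h)$. Thus
$$F_0,\quad F_1,\quad h\,\partial\hat m_1,\quad\partial_t\lambda,\quad\partial_\gamma\lambda-A\qquad\text{are all }O(N_j/h). \tag{A.7}$$

*Second derivatives.* Differentiate the identity in (A.6) with respect to $t$:
$$\mathbb P_nkr'\,\partial_t\partial\lambda=-\mathbb P_n\{(\partial_t\partial k)r+(\partial_tk)r'\partial\lambda+(\partial k)r'\partial_t\lambda+kr''\,\partial_t\lambda\,\partial\lambda\}.$$
Each term on the right is $O(N_j/h^2)$, by (A.2), (A.5) and (A.7). Also by (A.7),
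$$\partial_t\partial\lambda=(\partial_t\partial\hat m,\ h\partial_t\partial\hat m_1)z+O(N_j/h^2).$$
Inverting $H$ gives $\partial_t\partial\hat m=O(N_j/h^2)$. Since $m'$ and $\psi$ are Lipschitz and $N_j\ge h^2$, the variation of $F_0$ and $F_1$ over the bin is $O(N_j/h)$. ∎

**Proof of the Proposition.** Put $\phi=\hat m(\cdot,\gamma)-m$ and
$$y=\hat\eta_\gamma-\eta=\phi(T_\gamma)+(\eta_\gamma-\eta)=\phi(T_\gamma)+\Lambda^\top\Delta+O(|\Delta|^2).$$
By Lemma 2, $y=O(N_j)$ when $T_\gamma\in J_j$, and $\|\phi\|=O(\sum_jN_j)$ on $I_\gamma$.

Write $\eta_\gamma-\eta$ as the integral of $\partial_\gamma\eta_\gamma=m'(T_\gamma)\partial_\gamma T_\gamma+\partial_\gamma(X^\top b)$ along the segment from $\gamma_0$. Applying (A.1) to $\phi$ and to this integrand gives
$$|(\mathbb P_n-P)\nu y|\le C\,\mathcal S(\nu\tilde X)\sum_jN_j. \tag{A.8}$$
For fixed $\nu$ this is $O_p(n^{-1/2}N/h)=O_p(sN)$. Together with (A.3) and $E(VA\Lambda^\top)=Q$, it yields
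$$\mathbb P_nVAy=Q\Delta+O(N^2)+O_p(sN). \tag{A.9}$$

*Step 1: a preliminary rate.* Let $L(\gamma)$ be (3) minus $\mathbb P_n\hat w\{\hat Z-G(\eta)\}^2$. Taylor's theorem and (A.4) give
$$L(\gamma)=-2\mathbb P_ne_1y+\mathbb P_n(V-e_2)y^2+O(N^3)+o_p(sN).$$
The term in $e_1$ is $O_p(sN)$ by (A.8). For the term in $e_2$, expand $y^2=\{\phi(T_\gamma)+\Lambda^\top\Delta\}^2+O(N^3)$ and apply (A.1), using $\|\phi^2\|=O(N^2/h)$. This gives $O_p(sN^2)+O(N^3)$. Hence
$$L(\gamma)=\mathbb P_nVy^2+O(N^3)+O_p(sN).$$
In particular, $L(\hat\gamma)\le L(\gamma_0)=O_p(s^2)$. Since $|\mathbb P_nVAy|^2\le C\,\mathbb P_nVy^2$, (A.9) and Lemma 1 give
$$|\hat\Delta|^2\le C|\hat\Delta|^3+O_p(s|\hat\Delta|+s^2).$$
For $\Gamma$ small it follows that $\hat\Delta=O_p(s)=o_p(h)$. So $\hat\gamma$ is interior, and $N=O_p(s)$ there.

*Step 2: the score equation.* At $\gamma=\hat\gamma$ we have $\mathbb P_nr(\hat\eta)\,\partial_\gamma\hat\eta_\gamma=0$, where
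$$\partial_\gamma\hat\eta_\gamma=A_\gamma+F_0(T_\gamma)+F_1(T_\gamma)\partial_\gamma T_\gamma,\qquad A_\gamma=\partial_\gamma\eta_\gamma-\psi(T_\gamma). \tag{A.10}$$
On bin $j$, $r(\hat\eta)=e_1+O\{\bar\epsilon(N_j+\xi)\}$. By (A.1), Lemma 2 and the definition of $N_j$, the terms in $F_0$ and $F_1$ contribute $O(N_j/h)\cdot O(hN_j)=O(N_j^2)$ on that bin.

The function $A_\gamma$ is Lipschitz in $\gamma$ and equals $A$ at $\gamma_0$. By (A.4) and F3, replacing it by $A$ costs $o_p(n^{-1/2})$. Finally,
$$r(\hat\eta)=r_0+(e_2-V)y+\bar\epsilon\,O_p(s^2).$$
Now (A.8), (A.9) and Lemma 1 give
$$Q\hat\Delta=\mathbb P_nAr_0+O(|\hat\Delta|^2/h)+o_p(n^{-1/2}).$$

Because $\hat\Delta=o_p(h)$, this implies $|\hat\Delta|\le O_p(n^{-1/2})+C\,\mathbb P_n\bar\epsilon\xi$. Smallness of $\xi$ makes the right side both $o_p(s)$ and $o_p(h^{1/2}n^{-1/4})$. Thus $|\hat\Delta|^2/h=o_p(n^{-1/2})$, which proves (b).

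Lemma 1 now gives $N=o_p(s)$ and $\sum_jN_j^2=o_p(n^{-1/2})$ at $\hat\gamma$. Since $\mathbb P_n\bar\epsilon y^2=O(h\sum_jN_j^2)$, the error $y$ is small. If $E|\nu|^2=O(1/h)$, then F1 and Cauchy–Schwarz bound (A.8) by
$$O_p\{(nh)^{-1/2}\}\Big(h^{-1}\sum_jN_j^2\Big)^{1/2}=o_p(sn^{-1/4})=o_p(n^{-1/2}).$$
This proves (a).

*Step 3: the link function.* At $\gamma=\gamma_0$ we have $N=o_p(s)$ and
$$\lambda-\eta=(\hat c-c^*)^\top z-\{m(T)-m(t)-m'(t)(T-t)\}.$$
This is a function of $T$ whose norm $\|\cdot\|$ on the window is $O(N)$. Expanding $\mathbb P_nkr(\lambda)=0$ by (A.4) and (A.2) therefore gives
$$P\{kV(\lambda-\eta)\}=\mathbb P_nkr_0+o_p(s^2).$$
Multiplying by $(1,0)M(t)^{-1}$ shows that, uniformly in $t$,
$$\hat m(t,\gamma_0)-m(t)=\ell(t)+o_p(n^{-1/2}).$$
By (A.5), $\mathbb P_nkr_0=o_p(s)$. At an interior point, (4) thus allows us to replace $\mathbb P_nW_t(T)r_0$ by $\mathbb P_nK_h(T-t)r_0/\rho(t)$ with error $o_p(hs)$.

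Along the segment from $\gamma_0$ to $\hat\gamma$, Lemma 2 and (A.10) give
$$\partial_\gamma\hat m=-\psi+o_p(s/h),\qquad \partial_\gamma\hat\eta_\gamma=A+o_p(s/h).$$
Integrate along this segment, whose length is $O_p(h^2)$. The error is again $o_p(hs)=o_p(n^{-1/2})$, which proves (c). ∎

### A.4 Proof of Theorem 3.1

Fit 1 has $\xi=0$. The input errors of each later fit are bounded by a constant times the output error of its predecessor, because
$$\big||Y-\hat\mu|-R\big|\le|\hat\mu-\mu|,\qquad g(\hat v)^{-2}-g(v)^{-2}=O(|\hat v-v|).$$
By part (a), the Proposition applies to all four fits in turn.

Call a nonrandom $q=q_n(X)$ a *test function* if $E|q|=O(1)$ and $\sup|q|=O(1/h)$. Then $E|q|^2=O(1/h)$. For either mean fit $r_0=\hat w\varepsilon$, and we claim that
$$\mathbb P_nq\hat w\varepsilon=\mathbb P_nqw\varepsilon+o_p(n^{-1/2}). \tag{A.11}$$
For fit 1 this is trivial. For fit 3,
$$\hat w-w=-2g'(v)g(v)^{-3}(\hat v-v)+o_p(s^2).$$
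The claim follows from part (a) for fit 2 with $\nu=qg'(v)g(v)^{-3}\varepsilon$, since $E(\nu\mid X)=0$.

Part (b), with $q=A_\mu$ in (A.11), gives the expansion of $\hat\omega$ and hence its normal limit. In particular $\hat\omega-\omega=O_p(n^{-1/2})=o_p(h^2)$. Part (c), with $q=K_h(U-u)$, then gives the expansion of $\hat m_\mu$.

For efficiency, differentiate $E\{wA_\mu(Y-\mu)\}=0$ along a regular submodel with score $S$, holding $wA_\mu$ fixed. This gives
$$E(wA_\mu\varepsilon S)=E[wA_\mu\{\dot m_\mu(U)+\Lambda_\mu^\top\dot\omega\}]=Q_\mu\dot\omega,$$
so the influence function $Q_\mu^{-1}wA_\mu\varepsilon$ is a gradient of $\omega$.

For normal errors and $w=g(v)^{-2}$, the direction $\dot m_\mu=-\psi_\mu^\top\dot\omega$ has score $\dot\omega^\top wA_\mu\varepsilon/\sigma^2$. Approximating $\psi_\mu$ by smooth functions shows that the gradient lies in the closed tangent space. An asymptotically linear estimator with such an influence function is efficient (van der Vaart, 1998, Lemma 25.23). ∎

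### A.5 Proof of Theorem 3.2

Let $y$ be the error of the preceding mean fit, and put $\hat R=|\varepsilon-y|$ and $d=\operatorname{sign}(\epsilon)$. Then
$$|\hat R-R+dy|\le2|y|\,1(|\varepsilon|\le|y|).$$
With probability tending to one, $\max_i|y_i|\le s$. For a test function $q$, A5 and Markov's inequality give $s\,\mathbb P_n|q|1(|\varepsilon|\le s)=O_p(s^2)$. Part (a) with $\nu=qd$, and the independence of $d$ and $X$, therefore give
$$\mathbb P_nq(\hat R-R)=-\tau Pqy+o_p(n^{-1/2}).$$

Expand $y$ by part (c). Interchanging $P$ and the sample average gives
$$Pq\ell(U)=\mathbb P_nq^*(U)\hat w\varepsilon+E\{qB_\mu(U)\},\qquad q^*(u)=E\{q(X)W_U(u)\}.$$
Since $|W_t(u)|\le Ch^{-1}1(|u-t|\le h)$, the function $q^*(U)$ is also a test function. By (A.11) we may replace $\hat w$ by $w$, which replaces $\ell$ by $\ell_n$. Hence
$$\mathbb P_nq(\hat R-R)=-\tau\big[Pq\ell_n(U)+E(qA_\mu^\top)(\hat\omega-\omega)\big]+o_p(n^{-1/2}). \tag{A.12}$$

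The variance fit has $r_0=g'(v)(\delta+\hat R-R)$. It remains to use (A.12) twice.

First take $q=D$. Then $q^*$ is uniformly bounded. By (4) and Lebesgue's differentiation theorem, it converges almost everywhere to $E(D\mid U=u)/E(w\mid U=u)$. Since $E(\varepsilon\mid X)=0$, Chebyshev's inequality gives
$$PD\ell_n(U)=\mathbb P_n\frac{E(D\mid U)}{E(w\mid U)}w\varepsilon+E\{DB_\mu(U)\}+o_p(n^{-1/2}).$$
Part (b), (A.12) and Theorem 3.1 now give (5). The central limit theorem gives (6).

By (5), $\hat\vartheta-\vartheta=O_p(h^2)$, so part (c) applies to the variance fit. Take $q=K_h(T-t)g'(v)$ in (A.12). By A4,
$$E(qA_\mu)\to f_v(t)E\{g'(v)A_\mu\mid T=t\},$$
and substitution gives (7). ∎

## References

Carroll RJ, Fan J, Gijbels I, Wand MP. Generalized partially linear single-index models. *Journal of the American Statistical Association*. 1997; 92:477–489.

Chen X, Linton O, Van Keilegom I. Estimation of semiparametric models when the criterion function is not smooth. *Econometrica*. 2003; 71:1591–1608.

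Davidian M, Carroll RJ. Variance function estimation. *Journal of the American Statistical Association*. 1987; 82:1079–1091.

Fang Y, Lian H, Liang H, Ruppert D. Variance function additive partial linear models. *Electronic Journal of Statistics*. 2015; 9:2793–2827.

Ichimura H. Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. *Journal of Econometrics*. 1993; 58:71–120.

Knight K. Limiting distributions for $L_1$ regression estimators under general conditions. *Annals of Statistics*. 1998; 26:755–770.

Lian H, Liang H, Carroll RJ. Variance function partially linear single-index models. *Journal of the Royal Statistical Society, Series B*. 2015; 77:171–194.

Liang H, Liu X, Li R, Tsai CL. Estimation and testing for partially linear single-index models. *Annals of Statistics*. 2010; 38:3811–3836.

Mammen E, Rothe C, Schienle M. Nonparametric regression with nonparametrically generated covariates. *Annals of Statistics*. 2012; 40:1132–1170.

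Nadaraya EA. On non-parametric estimates of density functions and regression curves. *Theory of Probability and Its Applications*. 1965; 10:186–190.

Newey WK. The asymptotic variance of semiparametric estimators. *Econometrica*. 1994; 62:1349–1382.

Severini TA, Wong WH. Profile likelihood and conditionally parametric models. *Annals of Statistics*. 1992; 20:1768–1802.

van der Vaart AW. *Asymptotic Statistics*. Cambridge University Press; 1998.

van der Vaart AW, Wellner JA. *Weak Convergence and Empirical Processes*. Springer; 1996.

Van Keilegom I, Wang L. Semiparametric modeling and estimation of heteroscedasticity in regression analysis of cross-sectional data. *Electronic Journal of Statistics*. 2010; 4:133–160.

Yu Y, Ruppert D. Penalized spline estimation for partially linear single-index models. *Journal of the American Statistical Association*. 2002; 97:1042–1054.

Zhu L, Dong Y, Li R. Semiparametric estimation of conditional heteroscedasticity via single-index modeling. *Statistica Sinica*. 2013; 23:1235–1255.
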